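\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\widetilde{G}}
\newcommand{\e}{\epsilon}
\newcommand{\te}{\tilde{\epsilon}}
\DeclareMathOperator{\vol}{vol}

\title{Growing and pruning nearest neighbor cluster trees at all scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantees for nearest neighbor ($k$-NN) cluster trees are tied to one value of $k$. A shallow valley is found only if $k$ is large, and a narrow one only if $k$ is small. Can a single tree be as good as every $k$ at once?

Our first contribution is such a tree. For every density on $\R^d$, it satisfies the connectedness and separation guarantees of Kpotufe and von Luxburg as if the best $k$ had been chosen separately at each point and each level. The leading constant in this guarantee is optimal, and a tree with a single $k$ can need almost quadratically more data. Our second contribution is a pruning rule that keeps salient clusters of all scales. Without being told the smoothness of the density, it removes the spurious branches wherever the density is regular and has no plateau. We show that smoothness alone cannot suffice for this.
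\end{abstract}

\section{Introduction}

We study the estimation of the cluster tree of a density $f$ on $\R^d$, that is, the hierarchy of connected components (CCs) of its level sets. Kpotufe and von Luxburg \cite{KL} estimate it by deleting vertices from a $k$-NN graph. Their main theorem assumes that $f$ is $\alpha$-H\"older and bounded by $F$, and that $\log n\lesssim k\lesssim n^{2\alpha/(3\alpha+d)}$. It states that connected sets stay connected, and separated sets stay separated, up to an error of order $F\sqrt{\log n/k}$ in the level. Later work relaxed the assumptions and improved the rate, but kept a single smoothing scale. This is a real restriction, because different clusters of one density can call for very different values of $k$.

Our first contribution removes the scale, together with all assumptions on $f$. Fix a level $\lambda$, and consider a ball around $x$ that would hold $k$ sample points on average under the density $\lambda$, where $\log n\ll k\ll n$. Roughly speaking, we call $x$ \emph{dense} if for some such $k$ the density exceeds $\lambda$ throughout the ball by the relative margin
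\begin{equation}\label{eq:margin}
(2+\gamma)\sqrt{2\ln(n/k)/k},
\end{equation}
and \emph{sparse} if it falls short of $\lambda$ by this margin. Here $\gamma>0$ is arbitrarily small. We build one tree in which, at every level, dense paths connect and sparse sets separate (Theorem~\ref{thm:main}). The value of $k$ may change freely along a path or a separating set. No procedure can replace $2+\gamma$ by a constant below $2$. There are also densities whose clusters our tree finds from $n$ points, while the $k$-NN tree still fails with about $n^2/\log^3n$ points, however $k$ is chosen in the range of \cite{KL} or above it (Theorem~\ref{thm:limits}).

Our second contribution concerns pruning. The rule of \cite{KL} merges all branches shorter than a threshold, and so discards shallow clusters however much data supports them. We add a rule that weighs the height of a branch against its size. It keeps the salient clusters of every density. It also leaves no spurious branch where $f$ is regular and free of plateaus (Theorem~\ref{thm:pruning}). For H\"older densities of any order $\alpha\le 2$, the same tree estimates all merge heights at the rate $(\log n/n)^{\alpha/(2\alpha+d)}$, and faster at low levels, without knowing $\alpha$. The best rate allowed by \cite{KL} is $(\log n/n)^{\alpha/(3\alpha+d)}$, for $\alpha\le1$.

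\subsection{Related work}

The problem goes back to Hartigan \cite{H}. The closest result to ours is that of Chaudhuri, Dasgupta, Kpotufe and von Luxburg \cite{CDKL}, which unifies \cite{CD} and \cite{KL} and drops the H\"older condition. It treats clusters at level $\lambda$ that are separated by a valley of width $\sigma$ and relative depth $\e$. Write $w=\lambda v_d\sigma^d$, where $v_d$ is the volume of the unit ball. Such clusters are recovered when $d\e^{-2}\log n\lesssim k\lesssim 2^{-d}nw$. In fixed dimension $d\ge2$, every method is shown to need $n\gtrsim\log(1/w)/(w\e^2)$. The admissible range of $k$ depends on the unknown cluster, and the ranges of two clusters can be disjoint. Corollary~\ref{cor:sep} attains the order of the lower bound for all $(\sigma,\e,\lambda)$ with one tree.

Wang, Lu and Rinaldo \cite{WLR} obtain the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ for H\"older densities and show that its exponent is minimax. Their criterion is equivalent to one based on the merge heights of \cite{EBW}. Their bandwidth depends on $\alpha$, and for $\alpha>1$ their efficient algorithm needs further conditions at the split levels. Data-driven choices of scale have been analyzed for a single level set \cite{SSN}, for the first split of the tree \cite{St}, and for flat clustering \cite{EAS}.

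Our density estimate compares confidence intervals across scales, an idea due to Lepski \cite{Le} and to Goldenshluger and Nemirovski \cite{GN}. Its nearest relative is the classifier of Balsubramani, Dasgupta, Freund and Moran \cite{BDFM}, which grows a neighborhood until the vote is significant and which also has a one-sided guarantee. In effect we run such a test against all levels at once. Calibration by $\sqrt{2\ln(n/k)}$ comes from multiscale testing \cite{DS,W}. We obtain it for arbitrary densities by working under the graph of $f$. The use of half-balls is from \cite{CD}.

As for pruning, lookups to a lower level were introduced in \cite{KL} and made proportional to the level in \cite{DK,JK}. Pruning by size appears in \cite{SN}. Our condition against plateaus plays the part that self-similarity plays for adaptive confidence bands \cite{GiN}. Donoho \cite{Do} observed that thin bridges obstruct inference about modes in dimension two or more, and Theorem~\ref{thm:limits}(c) is a quantitative version of this for one smooth density.

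\section{Preliminaries}

The sample $\X=\{X_i\}_{i=1}^n$ is i.i.d.\ from a distribution $P$ on $\R^d$ with density $f$, of which we fix any Borel version. The \emph{mass} of a set is its $P$-measure. Balls $B(x,r)$ are closed, and $A_{+r}=\bigcup_{x\in A}B(x,r)$. A \emph{half-ball} is a set $\{y:\|y-z\|<r,\ v\cdot(y-z)\ge0\}$. We allow $v=0$, so open balls count as half-balls.

\begin{definition}[$k$-NN radii, estimates and graphs]
For $x\in\X$, let $r_k(x)$ be the distance to the $k$th nearest point of $\X\setminus\{x\}$, and let $f_k(x)=k/(nv_dr_k(x)^d)$. Almost surely there are no ties. The $k$-NN graph with parameter $\theta$ joins $x,x'\in\X$ when $\|x-x'\|\le\theta\max\{r_k(x),r_k(x')\}$. The mutual $k$-NN graph uses the minimum instead.
\end{definition}

\subsection{Cluster tree}

Connected always means path-connected. The cluster tree of $f$ consists of the CCs of the sets $\mathcal L(\lambda)=\{f\ge\lambda\}$, $\lambda>0$. The \emph{merge height} $h_f(x,x')$ is the supremum of the levels at which $x$ and $x'$ lie in one CC, and is $0$ if there is no such level. A set $S$ \emph{separates} $A$ from $A'$ if every path in $\R^d$ from $A$ to $A'$ meets $S$.

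An empirical tree consists of the CCs of a nested family of graphs on subsets of $\X$. Its \emph{leaves} are the minimal vertex sets of these CCs. It \emph{resolves} the pair $(A,A')$ if at some level $A\cap\X$ and $A'\cap\X$ are contained in two different CCs, or if one of these two sets is empty.

\section{Algorithm}

Fix a confidence parameter $0<\delta\le1/2$. We use all scales $k$ in $\K=\{m,\dots,\lfloor n/2\rfloor\}$, and we assume $n\ge2m$. The smallest scale $m$ and the confidence widths $\e_k$ can be set in either of two ways:
\begin{align*}
\text{(W.1)}\quad &m=\lceil c_1(d\ln n+\ln(1/\delta))\rceil, &\e_k&=6\sqrt{\ln(n/\delta)/k};\\
\text{(W.2)}\quad &m=\lceil c_1\ln(n/\delta)\rceil, &\e_k&=(1+\gamma)\sqrt{2\big(\ln(n/k)+c_0\ln(1/\delta)\big)/k}.
\end{align*}
In (W.1), $c_1$ is an absolute constant. In (W.2), $\gamma\in(0,1)$ is arbitrary and $c_0,c_1$ depend only on $d$ and $\gamma$. The first setting has an explicit dependence on $d$, and the second has the optimal leading constant. Our results hold for both unless we say otherwise. The constants are fixed in Appendix~\ref{app:conc}, with $c_1$ large enough that $\e_m\le1/12$. Thus $\e_k$ is decreasing and $\e_k\le\frac1{12}\sqrt{m/k}$.

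\begin{definition}[All-scale density estimate]
For $x\in\X$, let
\begin{equation}\label{eq:fhat}
\hat f(x)=\max_{k\in\K}\ \min\Big\{e^{-\e_k}f_k(x),\ \min_{m\le j\le k}e^{\e_j}f_j(x)\Big\}.
\end{equation}
\end{definition}

So $\hat f(x)\ge\lambda$ when some neighborhood of $x$ is significantly denser than $\lambda$ and no smaller one is significantly sparser. We need two radii,
\[
R_k(\lambda)=\Big(\frac{e^{\e_k}k}{nv_d\lambda}\Big)^{1/d}\qquad\text{and}\qquad\rho(\lambda)=\Big(\frac{4m}{nv_d\lambda}\Big)^{1/d}.
\]
The graph $G_n(\lambda)$ has the vertices $\{x\in\X:\hat f(x)\ge\lambda\}$, and joins two of them when their distance is at most $2\rho(\lambda)$. These graphs are nested and form the unpruned tree. We write $h_n$ for its merge height.

\subsection*{Pruning}

A branch of relative height $\e_k$ should be believed only if it contains a neighborhood of well over $k$ points. The first step below expresses this, and the second is the lookup of \cite{KL}. Setting the parameter of a step to zero switches it off.

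\medskip
\noindent\textbf{Algorithm 1} (Prune $G_n(\lambda)$, given $M\ge0$ and $\te\ge0$).
\begin{enumerate}
\item If $M>0$, keep a CC of $G_n(\lambda)$ only if it contains a \emph{witness}. This is a point $x$ such that, for some $k\in\K$, the point $x$ and its $k$ nearest neighbors lie in one CC of $G_n(\lambda e^{M\e_k})$.
\item If $\lambda>\te$, join the kept CCs that lie in the same CC of $G_n(\lambda-\te)$. Otherwise join all kept CCs. Call the result $\G_n(\lambda)$.
\end{enumerate}

A witness at one level is a witness at all lower levels, so $\{\G_n(\lambda)\}_{\lambda>0}$ is again a tree. It can be computed in time $O(n^2(d+\log n))$: sort the distances from each point, obtain $h_n$ from a maximum spanning tree, and take running minima along the sorted lists.

\section{Results Overview}

We begin with the guarantees that need no assumption on $f$. The conditions in the next definition are one-sided, so $f$ may be arbitrarily rough near the point in question.

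\begin{definition}[Dense, sparse and salient points]\label{def:dense}
At level $\lambda$, a point $x\in\R^d$ is
\begin{enumerate}[(i)]
\item \emph{dense} if, for some $k\in\K$, $f\ge\lambda e^{2\e_k}$ on $B(x,R_k(\lambda)+\rho(\lambda))$;
\item \emph{sparse} if, for some $k\in\K$, the supremum of $f$ over $B(x,R_k(\lambda)+\rho(\lambda))$ is less than $\lambda e^{-2\e_k}$;
\item \emph{salient} if, for some $k\in\K$, $f\ge\lambda e^{(M+2)\e_k}$ on $B(x,2R_k(\lambda))$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $f$ be any density on $\R^d$. With probability at least $1-\delta$, the following hold for all $\lambda>0$ and all $A,A'\subset\R^d$.
\begin{enumerate}[(a)]
\item If $A$ is connected and each of its points is dense at level $\lambda$, then $A\cap\X$ lies in one CC of $G_n(\lambda)$. Every sample point that is salient at level $\lambda$ lies in a CC that is kept by Algorithm~1.
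\item If $A$ is separated from $A'$ by a set of points that are sparse at level $\lambda$, then no CC of $G_n(\lambda)$, and no CC of $\G_n(\lambda+\te)$, meets both $A$ and $A'$.
\item Let $H_n(\lambda)$ be the subgraph induced on the vertices of $G_n(\lambda)$ by the $m$-NN or mutual $m$-NN graph with $\theta=2$. Then (b) holds with $H_n(\lambda)$ in place of $G_n(\lambda)$. So does the first claim of (a), provided that $f(x)/2\le f\le2f(x)$ on $B(x,2\rho(f(x)))$ for each $x\in A$.
\end{enumerate}
\end{theorem}

Part (c) concerns the graph used in \cite{KL}. With only logarithmically many neighbors, this graph already reveals valleys of depth of order $n^{-1/2}$, once its vertices are deleted in the order of $\hat f$.

We now specialize to the setting of \cite{CD,CDKL}. Let $0<\e<1$. Connected sets $A,A'$ are \emph{$(\sigma,\e)$-separated} if some set $S$ separates them and $\sup_{S_{+\sigma}}f<(1-\e)\lambda$, where $\lambda=\inf_{A_{+\sigma}\cup A'_{+\sigma}}f$. Put $w=\lambda v_d\sigma^d\le1$.

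\begin{corollary}[All separated pairs at once]\label{cor:sep}
Let $\te=0$. With probability at least $1-\delta$, the pruned tree resolves every $(\sigma,\e)$-separated pair, whatever its values of $\sigma,\e,\lambda$, that satisfies
\begin{align*}
nw&\ge C\,2^d\big((M+2)^2\e^{-2}\ln(n/\delta)+d\ln n\big)&&\text{under (W.1), with $C$ absolute,}\\
nw&\ge C\,(M+2)^2\e^{-2}\ln\big(1/(w\delta)\big)&&\text{under (W.2), with $C=C(d,\gamma)$.}
\end{align*}
\end{corollary}

\begin{proof}
Take $\lambda'=\lambda e^{-\e/2}$ and $k=\lfloor nw/2^{d+3}\rfloor$. For large $C$, either condition gives $k\ge m$ and $(M+2)\e_k\le\e/2$. To see that $k\ge m$ under (W.2), write $\ln(n/\delta)=\ln(nw)+\ln(1/(w\delta))$. Both $R_k(\lambda')$ and $\rho(\lambda')$ are at most $(4k/(nv_d\lambda'))^{1/d}\le\sigma/2$. Hence at level $\lambda'$ all points of $A\cup A'$ are dense and salient, and all points of $S$ are sparse. Now apply Theorem~\ref{thm:main}.
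\end{proof}

The removal of spurious clusters does need conditions on $f$, and we impose them locally. Call $W\subset\R^d$ a \emph{region} at level $\lambda$ if the points that are sparse at level $\lambda$ separate it from its complement. In particular $\R^d$ is a region. Let $\kappa(\e)$ be the least $k\in\K$ with $\e_k\le\e$, or $\infty$ if there is none.

\begin{definition}[Regular and steep densities]
Let $\e\le1/12$ and $k=\kappa(\e)<\infty$.
\begin{enumerate}[(i)]
\item $f$ is \emph{$\e$-regular} on $W$ at level $\lambda$ if each $x\in W$ has a vector $v_x$ such that
\[
|f(y)-f(x)-v_x\cdot(y-x)|\le\lambda\e\qquad\text{whenever }\|y-x\|\le2(R_k(\lambda)+\rho(\lambda)).
\]
\item Let $M>0$ and $D=\{\lambda e^{-4\e}\le f<\lambda e^{4\e}\}$. Then $f$ is \emph{$\e$-steep} on $W$ at level $\lambda$ if every ball centered in $W\cap D$ of mass at least $\kappa(8\e/M)/(2n)$ contains a half-ball that has mass at least $m/n$ and is disjoint from $D$.
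\end{enumerate}
\end{definition}

Informally, $f$ is nearly affine on balls holding $k$ points, but is not nearly constant on balls holding about $M^2k$ points. The algorithm does not need to know $\e$ in part (b) below, and $\e$ may differ between regions and between levels.

\begin{theorem}[Pruning guarantees]\label{thm:pruning}
With probability at least $1-\delta$, the following hold for all choices of the levels, the sets and $\e$.
\begin{enumerate}[(a)]
\item Let $W$ be a region at level $\lambda/2$, let $f$ be $\e$-regular on $W$ at that level, and let $\te\ge8\lambda\e$. Let $A_n,A_n'\subset W$ be different CCs of $\G_n(\lambda)$, and put $\mu=\min_{A_n\cup A_n'}f$. Then no CC of $\mathcal L(\mu)$ meets both.
\item Let $M>0$ and $\te=0$. Let $W$ be a region at level $\lambda$, and let $f$ be $\e$-regular and $\e$-steep on $W$ at that level. For every CC $A_n\subset W$ of $\G_n(\lambda)$ there is a CC $A$ of $\mathcal L(\lambda e^{4\e})$ with $\emptyset\ne A\cap\X\subset A_n$.
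\item Let $B_1,\dots,B_s$ be balls of mass at least $m/n$, and let $\te<\lambda_1\le\dots\le\lambda_s$. Suppose that all points of $B_i$ are salient at level $\lambda_i$, and that the points sparse at level $\lambda_i-\te$ separate $B_i$ from every later ball. Then the pruned tree has pairwise disjoint CCs at the levels $\lambda_1,\dots,\lambda_s$ which meet $B_1,\dots,B_s$ respectively.
\end{enumerate}
\end{theorem}

For $0<\alpha\le2$, call $f$ \emph{$(\alpha,L)$-smooth} if each $x$ has a vector $v_x$ with $|f(y)-f(x)-v_x\cdot(y-x)|\le L\|y-x\|^\alpha$ for all $y$. The assumption of \cite{KL} is the case $v_x=0$.

\begin{corollary}[H\"older densities]\label{cor:holder}
Let $f$ be $(\alpha,L)$-smooth, let $F=\sup f$, and put
\[
\Delta(\lambda)=L^{\frac d{2\alpha+d}}\Big(\frac{\lambda m}n\Big)^{\frac\alpha{2\alpha+d}}+L^{\frac d{\alpha+d}}\Big(\frac mn\Big)^{\frac\alpha{\alpha+d}}.
\]
There is $C=C(d,\alpha)$ such that, with probability at least $1-\delta$,
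\[
|h_n(x,x')-h_f(x,x')|\le C\Delta(h_f(x,x'))\qquad\text{for all }x,x'\in\X.
\]
On the same event, if $\te\ge C\Delta(F)$, the conclusion of Theorem~\ref{thm:pruning}(a) holds for all pairs of CCs at all levels.
\end{corollary}

\begin{corollary}[Modes without a height threshold]\label{cor:morse}
Suppose that $f$ has a bounded continuous Hessian and that its critical points in $\{f>0\}$ are nondegenerate. Let $\delta=1/n$, $\te=0$ and $\lambda_0>0$. There is $M_0=M_0(f,\lambda_0)$ such that, if $M_0\le M\le\ln n$, then with probability tending to one the number of leaves of $\{\G_n(\lambda)\}_{\lambda\ge\lambda_0}$ equals the number of local maxima of $f$ higher than $\lambda_0$.
\end{corollary}

For instance, the single setting $M=\ln\ln n$ serves all these densities, while Corollary~\ref{cor:sep} continues to hold for every density. Our last theorem gives three lower bounds. In it, $\delta$ and $\gamma$ are fixed and we use (W.2).

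\begin{theorem}[Limits]\label{thm:limits}
\leavevmode
\begin{enumerate}[(a)]
\item \emph{The constant in \eqref{eq:margin} is optimal.} Fix $d\ge1$, $0<\beta<1$ and $0<c<2$, and let $k=\lfloor n^\beta\rfloor$. Suppose that we also call $x$ dense at level $1$ when $f\ge\exp(c\sqrt{2\ln(n/k)/k})$ on $B(x,R_k(1)+\rho(1))$. For any procedure that outputs a graph $G_n(1)$, consider the probability that this graph has the connectedness and separation properties of Theorem~\ref{thm:main}(a,b). The infimum of this probability over all densities tends to $0$.
\item \emph{No single $k$ suffices.} For every small $\eta>0$ there is a density on $\R$, with two pairs of intervals, such that the following hold. With $M=\te=0$, our tree resolves both pairs with probability at least $1-\delta$ whenever $n\ge C\eta^{-1}\ln(1/\eta)$, where $C=C(\delta,\gamma)$. On the other hand, let
\[
\eta^{-1}\ln(1/\eta)\le n\le\frac{\eta^{-2}}{32\ln(1/\eta)},\qquad 100\ln n\le k<n,\qquad\theta\ge1.
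\]
Consider any tree whose levels have the vertex sets $\{x:r_k(x)\le r\}$ and contain all mutual $k$-NN edges between their vertices. With probability at least $3/4$ it fails to resolve one of the pairs.
\item \emph{Smoothness alone does not allow pruning at all scales.} Let $d\ge2$. There is a compactly supported $C^\infty$ density, all of whose level sets are connected, on which every procedure with the guarantee of Corollary~\ref{cor:sep} for some $M\le\ln n$ returns at least two leaves with probability at least $1-\delta-o(1)$.
\end{enumerate}
\end{theorem}

Part (b) covers both trees of \cite{KL}, with or without their pruning, and robust single linkage \cite{CD}. It allows $k$ to be chosen with knowledge of $f$. Part (a) concerns the unpruned guarantee. We do not claim that the constants in Theorem~\ref{thm:pruning}, or the factor $2^d$ in Corollary~\ref{cor:sep}, are optimal.

\section{Analysis}

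Theorem~\ref{thm:main} is the combination of Lemmas~\ref{lem:sep}, \ref{lem:modes} and~\ref{lem:conn}. Theorem~\ref{thm:pruning} is derived from Lemmas~\ref{lem:sep}, \ref{lem:modes} and~\ref{lem:reg}. The remaining results are proved in the appendix. All probability enters through the next lemma, whose proof is in Appendix~\ref{app:conc}. We assume its event throughout this section.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, the following hold for all $x\in\X$ and $k\in\K$.
\begin{enumerate}[(a)]
\item Let $r>0$, and let $g$ be an affine function that is nonnegative on $B=B(x,r)$. Then
\begin{align*}
f\ge g\text{ on }B\ \text{ and }\ ng(x)\vol B>e^{\e_k}k&\quad\Longrightarrow\quad r_k(x)<r,\\
f\le g\text{ on }B\ \text{ and }\ ng(x)\vol B<e^{-\e_k}k&\quad\Longrightarrow\quad r_k(x)>r.
\end{align*}
\item The ball $B(x,r_k(x))$ has mass at least $k/(2n)$. Every half-ball of mass at least $m/(8n)$ contains a sample point.
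\end{enumerate}
\end{lemma}

\subsection{Keeping Clusters Apart}

The key property of $\hat f$ is that a bound on $f$ at any one scale passes to $\hat f$, whatever happens at the other scales.

\begin{lemma}\label{lem:one}
Let $x\in\X$, $k\in\K$ and $\lambda>0$. Let $g$ be affine and nonnegative on $B=B(x,R_k(\lambda))$.
\begin{enumerate}[(a)]
\item If $f\ge g$ on $B$ and $g(x)\ge\lambda e^{2\e_k}$, then $r_k(x)<R_k(\lambda)$ and $\hat f(x)\ge\lambda$.
\item If $f\le g$ on $B$ and $g(x)<\lambda e^{-2\e_k}$, then $\hat f(x)<\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $ng(x)\vol B\ge e^{3\e_k}k$, so $r_k(x)<R_k(\lambda)$ by Lemma~\ref{lem:conc}(a). For $m\le j\le k$, the same lemma at scale $j$ and radius $r_j(x)$ gives $e^{\e_j}f_j(x)\ge g(x)$. So the $k$th term of the maximum in \eqref{eq:fhat} is at least $e^{-2\e_k}g(x)\ge\lambda$.

(b) Let $m\le j\le k$. If $r_j(x)\le R_k(\lambda)$, Lemma~\ref{lem:conc}(a) gives $e^{-\e_j}f_j(x)\le g(x)$. If $r_j(x)>R_k(\lambda)$, then $f_j(x)<\lambda e^{-\e_k}$ by the definition of $R_k$. Since $\e_j\ge\e_k$, in both cases
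\[
e^{-\e_j}f_j(x)<\lambda e^{-2\e_k}.
\]
Hence the terms of index at most $k$ in \eqref{eq:fhat} are less than $\lambda$. Each later term is at most $e^{\e_k}f_k(x)$, which is less than $\lambda$ by the case $j=k$.
\end{proof}

Let $U(\lambda)$ be the union of the balls of radius $\rho(\lambda)$ around the vertices of $G_n(\lambda)$. Two of these balls meet exactly when their centers are adjacent. So, as in \cite{WLR}, two vertices lie in one CC of $G_n(\lambda)$ if and only if they lie in one CC of $U(\lambda)$.

\begin{lemma}[Separation]\label{lem:sep}
No point of $U(\lambda)$ is sparse at level $\lambda$. Consequently Theorem~\ref{thm:main}(b) holds.
\end{lemma}

\begin{proof}
Let $z$ be sparse with scale $k$, and let $x\in\X\cap B(z,\rho(\lambda))$. Then $B(x,R_k(\lambda))\subset B(z,R_k(\lambda)+\rho(\lambda))$. By Lemma~\ref{lem:one}(b) with a constant $g$, the point $x$ is not a vertex. Hence $z\notin U(\lambda)$. Two vertices of one CC are therefore joined by a path that avoids all sparse points. Finally, each CC of $\G_n(\lambda+\te)$ is contained in a CC of $G_n(\lambda)$.
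\end{proof}

\subsubsection{Retaining Modes}

\begin{lemma}[Modes]\label{lem:modes}
A sample point $x$ that is salient at level $\lambda$ is a witness at that level.
\end{lemma}

\begin{proof}
Let $k$ be the scale at which $x$ is salient. Put $\lambda'=\lambda e^{M\e_k}$ and $B=B(x,R_k(\lambda'))$. By Lemma~\ref{lem:one}(a), the ball $B$ contains the $k$ nearest neighbors of $x$, and all points of $B\cap\X$ are vertices of $G_n(\lambda')$. It remains to show that they lie in one CC.

If they do not, take a closest pair $p,q\in B\cap\X$ lying in different CCs. Let $z=(p+q)/2$ and $t=\|p-q\|/2$, so that $t>\rho(\lambda')$. Every $y$ in the half-ball $\{\|y-z\|<t,\ (x-z)\cdot(y-z)\ge0\}$ satisfies
\[
\|y-x\|^2\le t^2+\|z-x\|^2=\tfrac12\big(\|p-x\|^2+\|q-x\|^2\big).
\]
So this half-ball lies in $B$, and it has mass at least $2m/n$. It therefore contains a sample point, whose distances to $p$ and to $q$ are both less than $2t$. That point cannot share a CC with both $p$ and $q$, which contradicts the choice of the pair.
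\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pruning}(c)]
By Lemma~\ref{lem:conc}(b) we can pick $x_i\in B_i\cap\X$. By Lemma~\ref{lem:modes}, $x_i$ belongs to a CC $A^i_n$ of $\G_n(\lambda_i)$. For $i<j$, the set $A_n^j$ lies in the CC of $\G_n(\lambda_i)$ that contains $x_j$. By Lemma~\ref{lem:sep}, that CC is not $A_n^i$.
\end{proof}

\subsection{Keeping Clusters Together}

The edge length $2\rho(\lambda)$ does not depend on the scale that certifies a vertex. This is what allows the scale to vary along a path.

\begin{lemma}[Connectedness]\label{lem:conn}
Every point that is dense at level $\lambda$ lies in $U(\lambda)$. The first claim of Theorem~\ref{thm:main}(a) holds, and so does Theorem~\ref{thm:main}(c).
\end{lemma}

\begin{proof}
Let $x$ be dense. By Lemma~\ref{lem:one}(a), every sample point in $B(x,\rho(\lambda))$ is a vertex. This ball has mass at least $4m/n$, so it contains a sample point, and $x\in U(\lambda)$. A connected set $A$ of dense points thus lies in one CC of $U(\lambda)$. The points of $A\cap\X$ are vertices, so they lie in one CC of $G_n(\lambda)$.

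We turn to (c). A vertex $y$ satisfies $\lambda\le\hat f(y)\le e^{\e_m}f_m(y)$, so $r_m(y)\le R_m(\lambda)\le\rho(\lambda)$. Hence $H_n(\lambda)$ is a subgraph of $G_n(\lambda)$, and separation carries over.

For connectedness, let $x\in A$ and let $s$ be its distance to $\X$. The open ball of radius $s$ around $x$ has mass less than $m/(8n)$. Since $f\ge f(x)/2$ on $B(x,\rho(f(x)))$, it follows that $s<\rho(f(x))\le\rho(\lambda)$ and that $2f(x)\,nv_ds^d<m/2$. Every sample point $y$ nearest to $x$ is therefore a vertex. Moreover $r_m(y)>s$, by Lemma~\ref{lem:conc}(a) with $g\equiv2f(x)$. Any two such points are within distance $2s$, so they are adjacent in $H_n(\lambda)$.

Assign $x$ to the CC of $H_n(\lambda)$ that contains its nearest sample points. This splits $A$ into finitely many classes, each of which is the intersection of $A$ with a union of closed Voronoi cells. Since $A$ is connected, there is only one class.
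\end{proof}

\subsubsection{Removing Spurious Branches}

We use three consequences of the definitions. A region at one level is a region at every higher level, and $\e$-regularity is inherited in the same way. A path of non-sparse points that starts in a region stays in it. No point of $\mathcal L(\lambda)$ is sparse at level $\lambda$.

\begin{lemma}\label{lem:reg}
Let $W$ be a region at level $\lambda$, and let $f$ be $\e$-regular on $W$ at that level.
\begin{enumerate}[(a)]
\item A point $x\in W\cap\X$ is a vertex of $G_n(\lambda)$ if $f(x)\ge\lambda e^{3\e}$, and is not a vertex if $f(x)<\lambda e^{-4\e}$.
\item If a CC $A$ of $\mathcal L(\lambda e^{4\e})$ meets $W$, then $A\cap\X$ lies in one CC of $G_n(\lambda)$.
\item Every CC of $G_n(\lambda)$ that meets $W$ lies in one CC of $\mathcal L(\lambda e^{-6\e})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $k=\kappa(\e)$, $R=R_k(\lambda)$ and $g_\pm(y)=f(x)+v_x\cdot(y-x)\pm\lambda\e$. Then $g_-\le f\le g_+$ on $B(x,2R)$. If $f(x)<\lambda e^{-4\e}$, then $g_+(x)<\lambda e^{-2\e}$, and Lemma~\ref{lem:one}(b) applies. Now suppose that $f(x)\ge\lambda e^{3\e}$, so that $g_-(x)\ge\lambda e^{2\e}$. Since $g_+\ge0$ on $B(x,2R)$, we have $2R\|v_x\|\le f(x)+\lambda\e$. Hence $g_-\ge(f(x)-3\lambda\e)/2\ge0$ on $B(x,R)$, and Lemma~\ref{lem:one}(a) applies.

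(b) We have $A\subset W$. For $x\in A$, consider the half-ball $\{\|y-x\|<\rho(\lambda),\ v_x\cdot(y-x)\ge0\}$. On it $f\ge f(x)-\lambda\e\ge\lambda e^{3\e}$, so it lies in $W$ and has mass at least $2m/n$. It contains a sample point, which is a vertex by (a). Thus $A\subset U(\lambda)$. The points of $A\cap\X$ are vertices by (a), and the claim follows.

(c) The edges of the CC, viewed as segments, lie in $U(\lambda)$, and hence in $W$ by Lemma~\ref{lem:sep}. Let $z$ be a point on an edge. One endpoint $y$ satisfies $v_z\cdot(y-z)\le0$. By regularity at $z$ and by (a),
\[
f(z)\ge f(y)-\lambda\e\ge\lambda(e^{-4\e}-\e)\ge\lambda e^{-6\e}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pruning}(a)]
Since there are two CCs, we have $\lambda>\te$. By Lemma~\ref{lem:reg}(a), $\mu\ge\lambda e^{-4\e}$. Put $\lambda'=\lambda e^{-8\e}$, and note that $\lambda'\ge\max\{\lambda/2,\lambda-\te\}$. Suppose that $x\in A_n$ and $x'\in A_n'$ lie in one CC of $\mathcal L(\mu)$. By Lemma~\ref{lem:reg}(b) at level $\lambda'$, they are connected in $G_n(\lambda')$, and hence in $G_n(\lambda-\te)$. Then step~2 joins $A_n$ and $A_n'$, a contradiction.
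\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pruning}(b)]
By Lemma~\ref{lem:reg}(b), it suffices to find a point of $A_n$ in $\mathcal L(\lambda e^{4\e})$. Suppose there is none. Then $A_n\subset D$ by Lemma~\ref{lem:reg}(a).

Let $x\in A_n$ be a witness, with scale $k$. Lemma~\ref{lem:reg}(a) at level $\lambda e^{M\e_k}$ gives $\lambda e^{M\e_k-4\e}\le f(x)<\lambda e^{4\e}$. Hence $\e_k<8\e/M$, so $k\ge\kappa(8\e/M)$. By Lemma~\ref{lem:conc}(b) and steepness, the ball $B(x,r_k(x))$ contains a sample point outside $D$. But all sample points of this ball belong to $A_n$, because $x$ is a witness. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BDFM} A.~Balsubramani, S.~Dasgupta, Y.~Freund and S.~Moran. An adaptive nearest neighbor rule for classification. \emph{NeurIPS}, 2019.
\bibitem{BH} A.~D.~Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 1984.
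\bibitem{BNST} C.~Butucea, M.~Ndaoud, N.~Stepanova and A.~Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.}, 2018.
\bibitem{CD} K.~Chaudhuri and S.~Dasgupta. Rates of convergence for the cluster tree. \emph{NIPS}, 2010.
\bibitem{CDKL} K.~Chaudhuri, S.~Dasgupta, S.~Kpotufe and U.~von Luxburg. Consistent procedures for cluster tree estimation and pruning. \emph{IEEE Trans. Inform. Theory}, 2014.
\bibitem{DK} S.~Dasgupta and S.~Kpotufe. Optimal rates for $k$-NN density and mode estimation. \emph{NIPS}, 2014.
\bibitem{Do} D.~Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.}, 1988.
\bibitem{DS} L.~D\"umbgen and V.~Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.}, 2001.
\bibitem{EAS} K.~Efimov, L.~Adamyan and V.~Spokoiny. Adaptive nonparametric clustering. \emph{IEEE Trans. Inform. Theory}, 2019.
\bibitem{EBW} J.~Eldridge, M.~Belkin and Y.~Wang. Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. \emph{COLT}, 2015.
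\bibitem{GiN} E.~Gin\'e and R.~Nickl. Confidence bands in density estimation. \emph{Ann. Statist.}, 2010.
\bibitem{GN} A.~Goldenshluger and A.~Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.}, 1997.
\bibitem{HS} S.~Har-Peled and M.~Sharir. Relative $(p,\varepsilon)$-approximations in geometry. \emph{Discrete Comput. Geom.}, 2011.
\bibitem{H} J.~A.~Hartigan. Consistency of single linkage for high-density clusters. \emph{J. Amer. Statist. Assoc.}, 1981.
\bibitem{JK} H.~Jiang and S.~Kpotufe. Modal-set estimation with an application to clustering. \emph{AISTATS}, 2017.
\bibitem{KL} S.~Kpotufe and U.~von Luxburg. Pruning nearest neighbor cluster trees. \emph{ICML}, 2011.
\bibitem{Le} O.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 1990.
\bibitem{LLS} Y.~Li, P.~M.~Long and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.}, 2001.
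\bibitem{SSN} A.~Singh, C.~Scott and R.~Nowak. Adaptive Hausdorff estimation of density level sets. \emph{Ann. Statist.}, 2009.
\bibitem{St} I.~Steinwart. Fully adaptive density-based clustering. \emph{Ann. Statist.}, 2015.
\bibitem{SN} W.~Stuetzle and R.~Nugent. A generalized single linkage method for estimating the cluster tree of a density. \emph{J. Comput. Graph. Statist.}, 2010.
\bibitem{W} G.~Walther. Optimal and fast detection of spatial clusters with scan statistics. \emph{Ann. Statist.}, 2010.
\bibitem{WLR} D.~Wang, X.~Lu and A.~Rinaldo. DBSCAN: optimal rates for density-based cluster estimation. \emph{J. Mach. Learn. Res.}, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

We use the following uniform bound.

\begin{lemma}[\cite{LLS}; see Theorem 2.11 of \cite{HS}]\label{lem:lls}
There is an absolute constant $C$ with the following property. Let $N(Z)$ count the points in $Z$ of an i.i.d.\ $n$-sample from a distribution $Q$. Consider a class of sets of VC dimension $V$, and let $p,q\in(0,1/2]$ and $\zeta\in(0,1)$. If $np\zeta^2\ge C(V\ln(1/p)+\ln(1/q))$, then with probability at least $1-q$ every $Z$ in the class satisfies $|N(Z)-nQ(Z)|\le\zeta n\max\{Q(Z),p\}$.
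\end{lemma}

\paragraph{Part (b).}
Balls and half-balls form a class of VC dimension $O(d)$. For $c_1$ large, Lemma~\ref{lem:lls} applies with $p=m/(8n)$, $\zeta=1/2$ and $q=\delta/4$. A set of mass at least $p$ then contains a sample point, and a set of mass less than $k/(2n)$ contains fewer than $k$.

\paragraph{Part (a) under (W.1).}
Condition on $X_i=x$, and let $B_\pm$ be balls around $x$ of mass $e^{\pm\e_k}k/n$. The numbers of other sample points in them are binomial. The mean lies between $k(1+\e_k/2)$ and $1.1k$ for $B_+$, and is at most $k(1-\e_k/2)$ for $B_-$. By Chernoff's bounds, the events that $B_+$ has fewer than $k$ such points, and that $B_-$ has at least $k$, each have probability at most $\exp(-k\e_k^2/9)=(\delta/n)^4$. A union bound shows that, with probability at least $1-\delta/2$,
\[
e^{-\e_k}k\le nP(B(x,r_k(x)))\le e^{\e_k}k\qquad\text{for all }x\in\X,\ k\in\K.
\]
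Both implications follow, since $\int_Bg=g(x)\vol B$.

\paragraph{Part (a) under (W.2).}
Given $\X$, draw $Y_i$ independently and uniformly from $[0,f(X_i)]$. The pairs $(X_i,Y_i)$ are i.i.d., and their law $Q$ is Lebesgue measure restricted to the set under the graph of $f$. Let $N$ count these pairs. A \emph{cylinder} is a set $B\times[0,h]$ with $B$ a ball.

For an integer $s\ge0$, put $p=2^{-s-2}$ and $\delta_s=\delta/(20(s+1)^2)$. We treat together the scales $k\in\K$ with $p<k/n\le2p$, and we ignore $s$ if there are none. Thus $np\ge m/2$. Consider the cylinders with volume in $[3p,6p]$. Call such a cylinder $Z$ \emph{heavy} if $Q(Z)\ge p/2$, and \emph{light} otherwise. Let $\eta\in(0,1)$ be a small constant to be chosen.

\emph{Step 1: a net of size $O(1/p)$.} Take any family of heavy cylinders whose pairwise symmetric differences have volume greater than $\eta p$. Trim each member $B\times[0,h]$ to $B\times[h/24,h]$. This removes volume at most $p/4$, so each trimmed member has $Q$-measure at least $p/4$.

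Fix a point $(y,u)$ with $u>0$, and consider the members whose trimmed versions contain it. The map $(z,t)\mapsto((u/p)^{1/d}(z-y),t/u)$ divides volumes by $p$. It sends these members to cylinders with height in $[1,24]$ whose base contains the origin and has volume in $[1/8,6]$. Such cylinders form a totally bounded set for the volume of the symmetric difference. So the number of trimmed members containing $(y,u)$ is bounded in terms of $\eta$ and $d$ alone.

Integrating against $Q$ shows that the family has at most $C_1/p$ members, where $C_1=C_1(\eta,d)$, and we may assume $C_1\ge1/\eta$. Fix a maximal such family and call it the net. Every heavy cylinder differs from a member of the net by a set of volume at most $\eta p$.

\emph{Step 2: deviations.} Let $\ell=\ln(2C_1/(p\delta_s))$. Then $\ell/(np)$ is as small as we wish once $c_1$ is large. Each of the following fails with probability at most $\delta_s$.
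\begin{enumerate}[(i)]
\item Every $Z$ in the net satisfies $|N(Z)-nQ(Z)|\le\sqrt{2nQ(Z)\ell}+\ell$. This is Bernstein's inequality with a union bound.
\item Every difference $T$ of two cylinders with $Q(T)\le\eta p$ satisfies $|N(T)-nQ(T)|\le C_2\sqrt{\eta np\ell}$, where $C_2$ depends only on $d$. This is Lemma~\ref{lem:lls} with threshold $\eta p$ and $\zeta=C_2\sqrt{\ell/(\eta np)}$, since these differences have VC dimension bounded in terms of $d$.
\item Every light cylinder satisfies $N(Z)\le3np/4$. This is Lemma~\ref{lem:lls} with threshold $p/2$ and $\zeta=1/2$.
\end{enumerate}
The total failure probability over all $s$ is less than $\delta/2$. For a heavy $Z$, comparison with the net gives
\[
|N(Z)-nQ(Z)|\le\sqrt{2nQ(Z)\ell}+(\sqrt2+2C_2)\sqrt{\eta np\ell}+\ell\le(1+\gamma/8)\sqrt{2nQ(Z)\ell},
\]
if $\eta=\eta(d,\gamma)$ is small and $c_1$ is large. Since $1/p\le2n/k$ and $s+1\le\log_2(n/k)$, a large $c_0$ gives $\ell\le(1+\gamma/4)(\ln(n/k)+c_0\ln(1/\delta))$. The constants are chosen in the order $\eta,c_0,c_1$. As $(1+\gamma/8)^2\le(1+\gamma)(1-\gamma/4)$, we obtain
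\[
|N(Z)-nQ(Z)|\le(1-\gamma/4)\,\e_k\sqrt{k\,nQ(Z)}.
\]
If $nQ(Z)=ke^u$, then $|nQ(Z)-k|\ge|u|\sqrt{k\,nQ(Z)}$. Also $\gamma\e_kk/4>1$ for large $c_1$. Together with (iii), this shows that every cylinder of volume $3k/n$ satisfies
\begin{equation}\label{eq:cyl}
nQ(Z)>e^{\e_k}k\ \Rightarrow\ N(Z)>k+1,\qquad nQ(Z)<e^{-\e_k}k\ \Rightarrow\ N(Z)<k.
\end{equation}

\emph{Step 3: back to balls.} Let $t=k/(n\vol B)$ and $Z=B\times[0,3t]$, so that $Q(Z)=\int_B\min\{f,3t\}$. An affine function $g$ that is nonnegative on $B$ is at most $2g(x)$ there.

In the first implication $g(x)>e^{\e_k}t$. After multiplying $g$ by a constant at most $1$, we may also assume $g(x)\le3t/2$. Then $g\le\min\{f,3t\}$ on $B$, so $nQ(Z)>e^{\e_k}k$. By \eqref{eq:cyl}, $B$ contains at least $k+2$ sample points, and $r_k(x)<r$.

In the second implication $f\le g\le2t$ on $B$. So $N(Z)=|B\cap\X|$ and $nQ(Z)<e^{-\e_k}k$. By \eqref{eq:cyl}, $r_k(x)>r$.\qed

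\section{Proofs of Corollaries~\ref{cor:holder} and~\ref{cor:morse}}

Averaging the smoothness condition over a ball gives
\begin{equation}\label{eq:avg}
f(x)\le P(B(x,s))/(v_ds^d)+Ls^\alpha\qquad\text{for all }s>0.
\end{equation}
Hence $F\le(1+1/v_d)L^{d/(\alpha+d)}$, and $f$ tends to $0$ at infinity. By Lemma~\ref{lem:one}(b) with $g\equiv F$, the graph $G_n(\lambda)$ is empty for $\lambda>2F$.

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Constants here depend only on $d$ and $\alpha$. Put
\[
\lambda_*=L^{d/(\alpha+d)}(m/n)^{\alpha/(\alpha+d)},\qquad\e(\lambda)=C_3(\lambda_*/\lambda)^{(\alpha+d)/(2\alpha+d)},
\]
so that $\Delta(\lambda)=\lambda\e(\lambda)/C_3+\lambda_*$. Define $\lambda_1$ by $\e(\lambda_1)=1/12$. It is a constant multiple of $\lambda_*$.

We claim that, for large $C_3$ and $\lambda_1\le\lambda\le\max\{\lambda_1,2F\}$, the density is $\e(\lambda)$-regular on $\R^d$ at level $\lambda$. Write $\e=\e(\lambda)$ and $k=\lceil m/(144\e^2)\rceil$. If $\lambda=\lambda_1$, then $k=m$. If $\lambda\le2F$, the bound on $F$ gives $\e\ge(m/n)^{\alpha/(2\alpha+d)}\ge\sqrt{m/n}$. In both cases $k\in\K$, so $\kappa(\e)\le k\le m/\e^2$. The error in the definition of regularity is thus at most
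\[
L\,4^\alpha\Big(\frac{4m}{nv_d\lambda\e^2}\Big)^{\alpha/d}=4^\alpha(4/v_d)^{\alpha/d}\,C_3^{-(2\alpha+d)/d}\,\lambda\e.
\]
This is at most $\lambda\e$ for large $C_3$, which proves the claim.

Let $h=h_f(x,x')$, $\lambda=\max\{h/2,\lambda_1\}$ and $\e=\e(\lambda)$. Apply Lemma~\ref{lem:reg} at all levels from $\lambda$ upward. Part (c) gives $h_n(x,x')\le\max\{\lambda,he^{6\e}\}$. If $h\ge2\lambda_1$, part (b) gives $h_n(x,x')\ge he^{-4\e}$, so the error is $O(h\e)=O(\Delta(h))$. If $h<2\lambda_1$, both merge heights are $O(\lambda_*)$.

For the last statement, only levels $\te<\lambda\le2F$ can have two CCs. For large $C$, such levels satisfy $\lambda/2\ge\lambda_1$ and $8\lambda\e(\lambda/2)\le\te$. So Theorem~\ref{thm:pruning}(a) applies with $W=\R^d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:morse}]
We may assume $\lambda_0\le2F$. Constants may now depend on $f$ and $\lambda_0$, and $n$ is large. Let $t_n=(\ln n/n)^{1/(4+d)}$. The density is $(2,L)$-smooth for some $L$. By the previous proof it is $\e$-regular on $\R^d$ at every level $\lambda\ge\lambda_0$, with $\e=\e(\lambda_0)\asymp t_n^2$.

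We check steepness for $\lambda_0\le\lambda\le2F$. On the compact set $\mathcal L(\lambda_0/2)$, the larger of the norms of the gradient and the Hessian is bounded away from zero. Take a first difference along the gradient, or a second difference along a leading eigenvector of the Hessian. This yields $a>0$ such that, for all $x$ in this set and all sufficiently small $r$, some $z\in B(x,r)$ has $|f(z)-f(x)|\ge ar^2$.

Let $x\in D$ and $r=\sqrt{40F\e/a}$, so that $|f(z)-f(x)|\ge20\lambda\e$. Consider the half-ball of radius $\rho(\lambda)$ at $z$ in the direction $\pm v_z$, with the sign of $f(z)-f(x)$. On it $|f-f(x)|\ge19\lambda\e$. The values of $f$ on $D$ differ by at most $9\lambda\e$, so the half-ball misses $D$. It lies within distance $O(t_n)$ of $x$. Hence $f\ge\lambda/2$ on it, and its mass is at least $m/n$.

Since $\delta=1/n$, we have $k\e_k^2\gtrsim\ln n$ for all $k\in\K$, and so $\kappa(8\e/M)/n\gtrsim M^2t_n^d$. A ball around $x$ of mass at least $\kappa(8\e/M)/(2n)$ therefore has radius $\gtrsim M^{2/d}t_n$. For $M\ge M_0$ it contains the half-ball. This proves steepness.

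By Theorem~\ref{thm:pruning}(b), every leaf contains $A\cap\X\ne\emptyset$ for some true cluster $A$ at a level above $\lambda_0$. True clusters that meet are nested, so different leaves give disjoint clusters. Since the critical points are nondegenerate, each positive level set has finitely many CCs, all compact, and each of them contains a local maximum. So there are at most as many leaves as local maxima above $\lambda_0$.

Conversely, these local maxima are strict and finite in number. Surround them by disjoint small balls, on whose boundary spheres $f$ is below its value at the center. For each maximum choose a level below its height, but above $\lambda_0$ and above the values on its sphere. With $k=\lfloor\sqrt n\rfloor$, the quantities $(M+2)\e_k$, $R_k$ and $\rho$ tend to $0$. So at the chosen level the sphere is sparse, and a fixed smaller ball around the maximum is salient. Theorem~\ref{thm:pruning}(c) now gives at least as many leaves as maxima.
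\end{proof}

\section{Proof of Theorem~\ref{thm:limits}}

The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$ \cite{BH}. So the sample points in a set $I$ can be coupled with a Poisson process of intensity $nf$ on $I$, in such a way that the two differ with probability at most $P(I)$.

\paragraph{Part (a).}
We reduce to exact recovery of a bit vector, whose Gaussian analogue is studied in \cite{BNST}. Put $\tau=\sqrt{2\ln(n/k)/k}$ and $k'=\lfloor k\ln n\rfloor$. Choose $\xi>0$ with $c'=c(1+\xi)^{d/2}<2$. All radii are taken at level $1$. Note that $\rho=o(R_k)$, $R_k=o(R_{k'})$ and $\e_{k'}=o(\tau)$.

Take $J=\lfloor n/(k\ln^2n)\rfloor$ disjoint balls $B(z_i,2R_{k'})$. For $\omega\in\{0,1\}^J$, let $f_\omega=e^{-3\e_{k'}}$ on these balls, except that $f_\omega=e^{c\tau}$ on $B(z_i,(1+\xi)R_k)$ when $\omega_i=1$. The balls have total mass $O(1/\ln n)$. Spread the remaining mass uniformly over a cube disjoint from them.

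With probability tending to one, each core $B(z_i,\xi R_k/2)$ contains at least two sample points. If $\omega_i=1$, the core is dense in the enlarged sense, so its sample points must lie in one CC. If $\omega_i=0$, the core is sparse with scale $k'$. Two of its sample points are then separated by a small sphere of sparse points, so they cannot lie in one CC. A graph with the two properties therefore determines $\omega$.

Give $\omega$ the uniform prior. The points in the cube carry no further information, so at a cost $o(1)$ we may replace the data by a Poisson process on the balls. The $J$ bits then pose independent testing problems between $\mathrm{Poi}(\mu_0)$ and $\mathrm{Poi}(\mu_1)$, where $\mu_0\sim(1+\xi)^dk$ and
\[
u:=(\mu_1-\mu_0)/\sqrt{\mu_0}=(c'+o(1))\sqrt{2\ln(n/k)}.
\]
Since $u=o(\mu_0^{1/6})$, Stirling's formula shows that both laws give probability $\mu_0^{-1/2}\exp(-(1+o(1))u^2/8)$ to each integer within $\sqrt{\mu_0}$ of $(\mu_0+\mu_1)/2$. So the Bayes error $b_n$ for one bit is at least $(n/k)^{-c'^2/4-o(1)}$. The probability of recovering all bits is at most $(1-b_n)^J$. This tends to $0$, because $Jb_n\to\infty$.\qed

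\paragraph{Part (b).}
Let $\Lambda=10^4$, $I=[-\Lambda-3,\Lambda+3]$, $b=1/(100|I|)$ and $\e=\sqrt\eta$. The density has three pieces, at distance at least $1$ from one another.
\begin{itemize}
\item On $I$ it equals $b$, except that it equals $(1-\e)b$ on $[-1,1]$. The \emph{wide pair} is $A=[-\Lambda-2,-2]$ and $A'=[2,\Lambda+2]$.
\item It equals $1$ on two intervals of length $4\eta$ with an empty gap of length $4\eta$ between them. The \emph{narrow pair} consists of their middle halves.
\item The remaining mass is uniform on a further interval.
\end{itemize}
The wide pair is $(1/2,\e/2)$-separated with $w=b$. The narrow pair is $(\eta,1/2)$-separated with $w=2\eta$. Corollary~\ref{cor:sep} gives the claim about our tree. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $n$ and $k$.

\emph{Case $k\ge16\eta n$.} With probability $1-o(1)$, both narrow intervals contain sample points and the second piece contains at most $k$. All points of this piece then have $r_k\ge1$, so any two of them are adjacent whenever both are present. The narrow pair is not resolved.

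\emph{Case $k<16\eta n$.} Here $k\e^2\ln n\le1$. At a cost $1/100$, replace the sample on $I$ by a Poisson process. Put $\nu=nb$ and $\ell=k/\nu=o(1)$.

First, cut the line into intervals of length $\ell/8$, and consider the $O(n)$ intervals contained in $I$. Each is empty with probability at most $n^{-12}$. Five consecutive ones contain $k$ or more points with probability at most $\exp(-k(\ln1.6-3/8))\le n^{-9}$. So with probability $1-o(1)$, consecutive sample points in $[-\Lambda-2,\Lambda+2]$ are at most $\ell/4$ apart and have $r_k>\ell/4$. They are then adjacent whenever both are present.

Next, call an interval of length $\ell$ a \emph{cell}. Given $r\le\ell$, call a cell \emph{bad} if it contains a point with $r_k>r$. This event depends only on the concentric interval of length $3\ell$. Let $p(r)$ be its probability under the constant intensity $\nu$. The function $p$ is continuous, $p(0+)=1-e^{-k}$, and
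\[
p(\ell)\le k\Pr(\mathrm{Poi}(2k)<k)\le ke^{-k/4}<1/n.
\]
Since $\ell/1000\ge1/n$, we can fix $r$ with $p:=p(r)=\ell/1000$. The interval $A$ contains at least $\Lambda/(4\ell)$ disjoint intervals of length $3\ell$. So it contains a bad cell, except with probability at most $e^{-\Lambda/4000}<0.09$.

Now take a cell that meets $[-2,2]$. Near it the intensity is $\nu g$, with $1-\e\le g\le1$. Let $q=\ln n$. The likelihood ratio with respect to the constant intensity, on the interval of length $3\ell$, has $q$th moment
\[
\exp\Big(\nu\int\big(g^q-1-q(g-1)\big)\Big)\le\exp(3kq^2\e^2/2).
\]
By H\"older's inequality, the cell is bad with probability at most $p^{1-1/q}\exp(3kq\e^2/2)\le e^{5/2}p$. At most $5/\ell$ cells cover $[-2,2]$, so none of them is bad, except with probability at most $0.07$.

With probability at least $0.83-o(1)$, then, some point of $A\cap\X$ has a larger radius than every sample point in $[-2,2]$, and consecutive points are adjacent. A level that contains all of $A\cap\X$ and $A'\cap\X$ must then contain all sample points between them, and these form a single chain. The wide pair is not resolved.\qed

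\paragraph{Part (c).}
Write points as $(t,y)\in\R\times\R^{d-1}$. Let $\phi$ be smooth, even, compactly supported, nonincreasing on $[0,\infty)$ and equal to $1$ on $[-7,7]$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and equal to $0$ outside $(-2,2)$. With a normalizing constant $a$, put
\[
f(t,y)=a\,\phi(t)\,\phi(\|y\|)\exp(-\chi(t)\|y\|^2).
\]
Moving first $y$ and then $t$ straight to $0$ never decreases $f$, so all level sets are connected.

Let $\e=n^{-0.45}$. Obtain a density $g_n$ by replacing $f$ with $\min\{f,a(1-2\e)\}$ on the slab $|t|\le1$ and renormalizing. Under $g_n$, the unit balls around $(\pm4,0)$ are $(1,\e)$-separated by the hyperplane $t=0$, and $w$ is bounded away from zero. The condition of Corollary~\ref{cor:sep} holds for large $n$. So under $g_n$ the procedure returns at least two leaves with probability at least $1-\delta-o(1)$.

The truncation changes $f$ only where $|t|\le1$ and $\|y\|^2\le4\e$, and there by a relative amount $O(\e)$. Renormalizing at most doubles the $L^2$ distance between the square roots. Hence the squared Hellinger distance between $f$ and $g_n$ is $O(\e^{(d+3)/2})=o(1/n)$. The total variation distance between the laws of the two $n$-samples tends to $0$, so the same conclusion holds under $f$.\qed

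\end{document}
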